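# THE EXPONENT 1/2 IS OPTIMAL FOR THE ORACLE COMPLEXITY OF SCALED LIPSCHITZ MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point methods solve an $n$-dimensional monotone complementarity problem that satisfies a scaled Lipschitz condition using $O(\sqrt n\log(1/\epsilon))$ evaluations of the map and its Jacobian. We prove that no algorithm with oracle access to the map can lower the exponent $1/2$. Let the scaled Lipschitz constant $\nu$ exceed an absolute threshold, and let $\epsilon$ be below an absolute constant $\epsilon_0$. Then every randomized algorithm needs $\Omega(\min\{n,\,n^{1/2-C/\nu^2}\log(1/\epsilon)\})$ queries. This holds even if the starting point is perfectly centered and a query at $x$ reveals the map on the whole box $[x/2,2x]$. For $\nu\ge\sqrt{\log n}$ and $2^{-\sqrt n}\le\epsilon\le\epsilon_0$, the complexity with this oracle is $\Theta(\sqrt n\log(1/\epsilon))$. For convex minimization over the orthant with $\nu=O(\log^5n)$, we prove an $\Omega(\sqrt n)$ bound at a fixed accuracy. Making $q$ queries per round weakens the lower bounds by only a factor $O(\log 2q)$.

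**Key words.** monotone complementarity problems, convex programs, scaled Lipschitz condition, interior point methods, oracle complexity, lower bounds

**AMS subject classifications.** 90C25, 90C33, 90C51, 90C60, 68Q17

## 1. Introduction.

We study how much information about a map $f$ is needed to solve the monotone complementarity problem (MCP)

$$s=f(x),\qquad x\ge0,\quad s\ge0,\quad x^Ts=0. \tag{1.1}$$

Here $f:R^n_+\to R^n$ is continuous, and $(x-y)^T(f(x)-f(y))\ge0$ for all $x,y\ge0$. Write $X=diag(x)$, and let $e$ be the vector of ones. A standard smoothness assumption for interior point methods (IPMs) is the scaled Lipschitz condition (SLC). It asks for an increasing function $\nu_f$ such that

$$\|X(f(x+h)-f(x)-\nabla f(x)h)\|_1\le\nu_f(\beta)\,h^T\nabla f(x)h \tag{1.2}$$

whenever $x>0$ and $\|X^{-1}h\|_\infty\le\beta<1$.

Zhu [20] used a condition of this type for convex programs, and Potra and Ye [15] used it for MCP. Andersen and Ye [3] gave a homogeneous IPM that takes $O(\sqrt n\log(1/\epsilon))$ iterations under SLC. Huang and Mehrotra [10] gave a potential reduction version that retains a polynomial bound while accepting any search direction that passes its safeguards. They also discussed replacing the Newton system by its nonlinear counterpart. On their feasible test sets, the implementation averages fewer than twenty iterations.

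This leaves a basic question. Is the factor $\sqrt n$ a weakness of short Newton steps, which better directions, higher derivatives or exact nonlinear steps could remove? Or is it a property of the problem class? We show that the exponent $1/2$ is a property of the class.

We consider the favorable case $f(e)=e$, in which a point on the central path is known and has gap $n$. We call $x\ge0$ an *$\epsilon$-solution* if there is an $s\ge0$ with

$$\|s-f(x)\|_\infty\le\epsilon,\qquad x^Ts\le\epsilon n. \tag{1.3}$$

The SLC constant $\nu$ is the limit of $\nu_f(\beta)$ as $\beta\to0$; see Section 2. An algorithm may be randomized, may query any points of $R^n_+$, and may compute without limit between queries. A query at $x$ returns $f$ and all its derivatives at every point of the box

$$B(x):=\{y: x/2\le y\le2x\}.$$

We call this the *box oracle*. Lower bounds for it apply in particular to methods that evaluate $f$ and $\nabla f$. We prove the following for all large $n$, with absolute constants $C,\nu_0,\epsilon_0>0$.

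1. If $\nu\ge\nu_0$ and $\epsilon\le\epsilon_0$, then finding an $\epsilon$-solution requires
$$\Omega\big(\min\{n,\ n^{1/2-C/\nu^2}\log(1/\epsilon)\}\big)$$
queries (Theorem 3.6). Hence no algorithm has a bound $M(\nu,\epsilon)\,n^\alpha$ with a fixed $\alpha<1/2$, for any function $M$.
2. If $\nu\ge\sqrt{\log n}$ and $2^{-\sqrt n}\le\epsilon\le\epsilon_0$, then the box oracle complexity is $\Theta(\sqrt n\log(1/\epsilon))$. At $\nu=\sqrt{\log n}$, the ordinary short-step IPM is optimal within a factor $O(\sqrt{\log n})$ (Corollary 3.7).
3. If $f$ is required to be the gradient of a convex function and $\nu\ge C\log^5n$, then accuracy $\epsilon_0$ already requires $\Omega(\sqrt n)$ queries (Theorem 4.3).

Known lower bounds for IPMs in linear programming concern restricted families of methods. Todd and Ye [16] proved an $\Omega(n^{1/3})$ bound for a family of long-step methods. Deza *et al.* [7] and Allamigeon *et al.* [1, 2] constructed central paths that are hard to follow. An affine map is revealed by one query, so these results do not give oracle lower bounds.

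Oracle lower bounds go back to Nemirovski and Yudin [14]. Sharp bounds are known for higher-order methods under Euclidean smoothness, both for convex minimization [4] and for monotone variational inequalities [18, 19]. They are also known for Bregman gradient methods [8]. These are dimension-free bounds that are polynomial in $1/\epsilon$, and they do not address SLC. The model closest to ours is the Euclidean ball oracle of Carmon *et al.* [6]. Its complexity is about $(R/r)^{2/3}$ for balls of radius $r$ in a domain of radius $R$, which for $R/r=\sqrt n$ would suggest the exponent $1/3$. We know of no earlier oracle lower bound for the SLC class that grows polynomially with $n$.

As in [13, 5], our instances hide a sequence that must be discovered in order. The difficulty is to do this under (1.2). That inequality must hold on the whole orthant, and its right-hand side is very small in some directions. We build the map from a chain of stages, each controlled by one hidden coordinate and each passing a signal to the next. Monotonicity and SLC then follow from two inequalities that telescope along the chain. The first is a dissipation inequality in the sense of Willems [17]. Each stage is homogenized by the device of Andersen and Ye [3], with the mean of the remaining coordinates as the homogenizing variable. This prevents an algorithm from exposing the chain by making all coordinates large, and it also yields the factor $\log(1/\epsilon)$.

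Section 2 fixes the model and records the upper bounds. Section 3 proves the lower bound for MCP, and Section 4 treats convex programming. Section 5 contains concluding remarks. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute in Sections 2–4.

## 2. The oracle model and the path following bounds.

For $\nu\ge1$, let $\mathcal M(n,\nu)$ be the set of twice continuously differentiable maps $f:R^n_+\to R^n$ with $f(e)=e$ and

$$\|X\nabla^2f(x)[h,h]\|_1\le2\nu\,h^T\nabla f(x)h\qquad\text{for all }x>0,\ h\in R^n. \tag{2.1}$$

Such maps are monotone. Condition (2.1) is the differential form of SLC.

LEMMA 2.1. *If $f$ satisfies (2.1), then it satisfies (1.2) with $\nu_f(\beta)=\nu(1-\beta)^{-2\nu-1}$. Conversely, a twice continuously differentiable map satisfying (1.2) satisfies (2.1) with $\nu=\inf_\beta\nu_f(\beta)$.*

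*Proof.* Let $\|X^{-1}h\|_\infty\le\beta$ and $d(t)=h^T\nabla f(x+th)h$. By (2.1), $|d'(t)|\le2\nu\beta\,d(t)/(1-t\beta)$. Hence $d(t)\le(1-\beta)^{-2\nu}d(0)$ on $[0,1]$, and

$$\|X\nabla^2f(x+th)[h,h]\|_1\le2\nu(1-\beta)^{-2\nu-1}d(0).$$

Multiplying by $1-t$ and integrating gives (1.2). For the converse, replace $h$ by $th$ in (1.2) and let $t\to0$. □

LEMMA 2.2. *Let $f\in\mathcal M(n,\nu)$, and let $x$ be an $\epsilon$-solution with $\epsilon\le1/2$. Then $f(x)\ge-\epsilon e$ and $e^Tx\le4n$. Moreover, $\sum_{i\in I}x_if_i(x)\le5\epsilon n$ for every index set $I$.*

*Proof.* The first claim is immediate. From $(x-e)^T(f(x)-e)\ge0$ we get

$$e^Tx\le n+x^Tf(x)-e^Tf(x)\le n+2\epsilon n+\epsilon\,e^Tx,$$

so $e^Tx\le4n$. Finally, $\sum_{i\in I}x_if_i(x)\le x^Ts+\epsilon\,e^Tx$. □

### 2.1. Upper bounds.

The next proposition uses standard path following arguments [12, 3]. We include it to make the dependence on $\nu$ explicit. We use the following known fact [9, 11]. If $f$ is continuous and monotone on $R^n_+$, and $f(x)>0$ for some $x>0$, then for every $\mu>0$ the equation $Xf(x)=\mu e$ has a unique positive solution $x(\mu)$.

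PROPOSITION 2.3. *Let $f\in\mathcal M(n,\nu)$ and $0<\epsilon<1$. An $\epsilon$-solution can be found*

1. *with $\lceil2\sqrt n\log(1/\epsilon)\rceil$ box queries, and*
2. *with $\lceil40\nu\sqrt n\log(2/\epsilon)\rceil$ evaluations of $(f,\nabla f)$.*

*Proof.* For part 1, let $\alpha=1/(4\sqrt n)$, $\mu^+=\mu\exp(-2\alpha)$ and $r_i=x_i(\mu^+)/x_i(\mu)$. Monotonicity gives $\sum_i(\mu r_i+\mu^+/r_i)\le n(\mu+\mu^+)$. Equivalently,

$$\sum_i\big(\cosh(\alpha+\log r_i)-1\big)\le n(\cosh\alpha-1)\le n\alpha^2 .$$

Thus $|\log r_i|\le(1+\sqrt{2n})\alpha<\log2$. The point $x(\mu^+)$ therefore lies in $B(x(\mu))$ and is determined by one query. Start from $x(1)=e$ and stop when $\mu\le\epsilon$.

For part 2, let $\vartheta=1/(40\nu)$. Suppose that $x>0$, $s=f(x)$ and $\|Xs-\mu e\|\le\vartheta\mu$. Put $\mu^+=(1-\vartheta/\sqrt n)\mu$ and $S=diag(s)$, and solve

$$Sh+X\nabla f(x)h=\mu^+e-Xs .$$

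The vectors $d^1=(XS)^{-1/2}Sh$ and $d^2=(XS)^{-1/2}X\nabla f(x)h$ satisfy

$$\|d^1\|^2+\|d^2\|^2+2h^T\nabla f(x)h=\|d^1+d^2\|^2\le8\vartheta^2\mu .$$

Hence $\|X^{-1}h\|_\infty\le4\vartheta$. Lemma 2.1 gives $\nu_f(4\vartheta)\le2\nu$. For $x^+=x+h$ it follows that

$$\|X^+f(x^+)-\mu^+e\|\le\|d^1\|\|d^2\|+4\nu\,h^T\nabla f(x)h\le20\nu\vartheta^2\mu\le\vartheta\mu^+ .$$

So the invariant is preserved. It implies $s>0$ and $x^Ts\le2n\mu$. Start from $x=e$ and $\mu=1$. □

### 2.2. Hidden sequences.

For the lower bounds we allow an algorithm to work in rounds, with at most $q$ box queries in each round.

Let $I$ be a finite set, and let $\pi=(\pi(1),\dots,\pi(K))$ be a sequence of distinct elements of $I$. Put

$$I_k:=I\setminus\{\pi(1),\dots,\pi(k-1)\}.$$

Suppose that each $\pi$ defines an instance $f_\pi$. Suppose also that we have sets $O_k(x)\subseteq I_k$ that depend only on $x$ and $\pi(1),\dots,\pi(k-1)$. We say that stage $k$ is *open* at $x$ if $\pi(k)\in O_k(x)$, and *closed* otherwise.

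LEMMA 2.4. *Let $1\le N\le K$, and assume the following.*

1. *$|O_k(x)|\le\frac23|I_k|$ for all $k$ and $x$.*
2. *If stage $k$ is closed at $x$, then the oracle's answer at $x$ depends only on $x$ and $\pi(1),\dots,\pi(k)$.*
3. *Stages $1,\dots,N$ are open at every correct output.*

*If a randomized algorithm uses at most $T$ rounds and succeeds with probability at least $1/2$ on every $f_\pi$, then $T+1\ge cN/\log(2q)$.*

*Proof.* Choose $\pi$ uniformly at random. Fix the random bits of the algorithm so that it succeeds with probability at least $1/2$ over $\pi$. Treat the output as the query of round $T+1$.

Put $k_0=0$. For a query $x$ of round $t+1$, let $k(x)$ be the first stage after $k_t$ that is closed at $x$, or $K$ if there is none. Let $k_{t+1}$ be the largest $k(x)$ in that round. By assumption 2 and induction, $k_t$ is a stopping time for the sequence $\pi$, and the queries of round $t+1$ are determined by $\pi(1),\dots,\pi(k_t)$.

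Condition on this prefix. Each later $\pi(k)$ is uniform on $I_k$ given its predecessors. By assumption 1, the event $k(x)>k_t+j$ has probability at most $(2/3)^j$. Therefore

$$E[k_{t+1}-k_t]\le\sum_{j\ge0}\min\{1,q(2/3)^j\}\le C\log(2q).$$

By assumption 3, success implies $k_{T+1}\ge N$. Hence $N/2\le E[k_{T+1}]\le C(T+1)\log(2q)$. □

In the constructions below, $n=2m+1$ with $m$ large. The coordinates consist of an index $0$ and two sets $I$ and $J$ of size $m$. The means of $x$ over $I$ and $J$ are written $\bar x_I$ and $\bar x_J$. For even $n$, append a coordinate with $f_i\equiv1$ and replace $\epsilon$ by $2\epsilon$.

## 3. A lower bound for the monotone complementarity problem.

### 3.1. A single stage.

Fix $\delta\in(0,1/4]$ and put $p=1-\delta$. For $u\ge0$ define

$$v=\frac{u+48}{64},\qquad\omega=v^{1/2-p},\qquad\lambda=\delta+\omega,\qquad\psi=\frac{v^p+v^{1/2}}2=\frac{v^p(1+\omega)}2 .$$

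Then $0<\omega<2$, and $\psi$ is an increasing concave function of $u$ with $\psi\ge3/4$. A dot denotes differentiation with respect to $u$.

Let $t_0\in(0,1/20]$ be an absolute constant, to be fixed in Lemma 3.2. Choose a $C^\infty$ function $\sigma$ with $0\le\sigma'\le1$, such that $\sigma(t)=0$ for $t\le-t_0$ and $\sigma(t)=t$ for $t\ge t_0$. For example, convolve $\max\{t,0\}$ with an even bump function. Define

$$a=\sigma(1-1/\psi),\qquad\gamma=\frac{\dot\psi}{2\psi^2}=v^{-1-p}\,\frac{p+\omega/2}{64(1+\omega)^2},\qquad\rho=\frac{1-a^2}2-u\gamma . \tag{3.1}$$

LEMMA 3.1. *For all $u\ge0$ we have $0\le a<1$, $\ 1-a\le2v^{-p}$, $\ \gamma\ge cv^{-1-p}$ and $\rho>0$. Moreover, $a=0$ for $u\le8$, and $a=1-1/\psi$ for $v\ge2$.*

*Proof.* Since $\sigma(t)\ge t$, we have $1-a\le1/\psi\le2v^{-p}$. If $u\le8$, then $\psi\le\sqrt{7/8}$, so $1-1/\psi<-1/20$. If $v\ge2$, then $\psi\ge\sqrt2$, so $1-1/\psi>1/20$. The remaining claims about $a$ and $\gamma$ follow directly from (3.1).

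By concavity, $u\dot\psi\le\psi-3/4$. Where $a=1-1/\psi$, this gives $\rho=(2\psi-1-u\dot\psi)/(2\psi^2)>0$. Elsewhere $a\le t_0$, while $u\gamma\le(\psi-3/4)/(2\psi^2)\le1/6$. □

A *stage* has three inputs: a coordinate $z\ge0$, a scale $\tau>0$ and a signal $b\in R$. With $u=z/\tau$, its outputs are

$$b_+=a(u)\,b,\qquad G=-\frac{b^2\gamma(u)}\tau,\qquad H=-\frac{b^2\rho(u)}\tau . \tag{3.2}$$

Thus the signal is blocked when $z\le8\tau$, and it passes almost unchanged when $z/\tau$ is large. The outputs $G$ and $H$ will be the contributions of the stage to $f$. Both are nonpositive, and

$$zG+\tau H=-\tfrac12(b^2-b_+^2). \tag{3.3}$$

Now let $z$ and $\tau$ be affine functions of a real parameter, and let $b$ be any smooth function of it. Primes on these quantities denote derivatives with respect to the parameter. Put

$$\theta=\tau'/\tau,\qquad w=b'-\theta b,\qquad U=bu',\qquad\eta=U/(u+48).$$

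For any function $F$ of $u$, we have $\dot FU=vF_v\,\eta$ and $\ddot FU^2=v^2F_{vv}\,\eta^2$.

Each output in (3.2) has the form $\Phi=\tau\varphi(u,y)$ with $y=b/\tau$. Since $\tau''=(\tau u)''=0$ and $\tau y'=w$,

$$\Phi'=\theta\Phi+\tau\varphi_uu'+\varphi_yw,\qquad
\Phi''=\varphi_yb''+\tau\varphi_{uu}u'^2+2\varphi_{uy}u'w+\varphi_{yy}w^2/\tau . \tag{3.4}$$

We define the *dissipation* of the stage by

$$D:=2z'G'+2\tau'H'+(b')^2-(b_+')^2 . \tag{3.5}$$

LEMMA 3.2. *If $t_0$ is a sufficiently small absolute constant, then*

$$D\ge c\,v^{-p}\big((w-\eta)^2+\lambda\eta^2\big).$$

*Proof.* We have $z'=\theta z+\tau u'$ and $b'=\theta b+w$. By (3.4),

$$b_+'=\theta b_++aw+\dot aU,\qquad G'=\theta G-\frac b\tau(2\gamma w+\dot\gamma U),\qquad H'=\theta H-\frac b\tau(2\rho w+\dot\rho U).$$

Substitute these in (3.5). The coefficient of $\theta^2$ vanishes by (3.3). The coefficient of $\theta$ is

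$$2bw\big(1-a^2-2u\gamma-2\rho\big)-2bU\big(\gamma+u\dot\gamma+\dot\rho+a\dot a\big).$$

It vanishes by the identity $2(u\gamma+\rho)=1-a^2$ and its derivative. What remains is

$$D=w^2-(aw+\dot aU)^2-4\gamma wU-2\dot\gamma U^2 . \tag{3.6}$$

Let $D_0$ be the right-hand side of (3.6) with $a$ replaced by $a_0=1-1/\psi$. Put $Y=(w-\dot\psi U/\psi)/\psi$. Then $a_0w+\dot a_0U=w-Y$, and $\gamma=\dot\psi/(2\psi^2)$ gives

$$D_0=2wY-Y^2-\frac{2\dot\psi U}{\psi}Y-\frac{\ddot\psi U^2}{\psi^2}=(2\psi-1)Y^2-\frac{\ddot\psi U^2}{\psi^2}.$$

In terms of $\eta$,

$$\psi D_0=\frac{2\psi-1}\psi\Big(w-\eta+\frac{\delta+\omega/2}{1+\omega}\,\eta\Big)^2+\frac{p\delta+\omega/4}{1+\omega}\,\eta^2 .$$

The first coefficient is at least $2/3$, and the last is at least $c\lambda$. The correction inside the square is at most $\lambda|\eta|$ in absolute value, and $\lambda\le3$. Hence $D_0$ satisfies the claimed bound, with a constant independent of $t_0$.

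To compare $D$ with $D_0$, write

$$aw+\dot aU=\sigma'(a_0)(a_0w+\dot a_0U)+\big(\sigma(a_0)-a_0\sigma'(a_0)\big)w .$$

If $|a_0|\ge t_0$, the last term vanishes and $D\ge D_0$. Otherwise the last term is at most $2t_0|w|$ in absolute value, and $v\le2$. In that case $D\ge D_0-Ct_0(w^2+\eta^2)$. Also $D_0\ge c(w^2+\eta^2)$, because $\omega\ge2^{-1/2}$. A small $t_0$ gives $D\ge D_0/2$. □

The dissipation is weak in the direction $w=\eta$. The next lemma rests on the fact that the leading terms of all three second derivatives vanish in the same direction.

LEMMA 3.3. *We have*

$$z|G''|+\tau|H''|+|b_+b_+''|\le|bb''|+C\delta^{-1/2}D .$$

*Proof.* By (3.4),

$$b_+b_+''=a^2bb''+aQ_a,\qquad-\tau G''=2\gamma bb''+Q_\gamma,\qquad-\tau H''=2\rho bb''+Q_\rho,$$

where

$$Q_a=2\dot awU+\ddot aU^2,\qquad Q_F=2Fw^2+4\dot FwU+\ddot FU^2\quad(F=\gamma,\rho).$$

The numbers $a^2$, $2u\gamma$ and $2\rho$ are nonnegative and sum to one. It therefore suffices to prove

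$$|Q_a|+u|Q_\gamma|+|Q_\rho|\le C\delta^{-1/2}D . \tag{3.7}$$

For $v\le2$ all coefficients are bounded uniformly in $\delta$, and $D\ge c(w^2+\eta^2)$. So (3.7) holds there.

Let $v\ge2$. Then $\gamma$ is given by (3.1), and

$$1-a=\frac{2v^{-p}}{1+\omega},\qquad
\rho=v^{-p}\,\frac{2(1+\omega)-2v^{-p}-\big(1-\frac3{4v}\big)(p+\omega/2)}{(1+\omega)^2}.$$

Thus each of $F=1-a,\gamma,\rho$ has the form $F=c_Fv^{-j+\delta}(1+R_F)$, with $j=1,2,1$ and $c_F=2,\ p/64,\ 2-p$, respectively. Here $R_F$ is a smooth function of $(\omega,v^{-p},v^{-1})$ that vanishes at the origin, with derivatives bounded uniformly in $p$. Each of the three arguments is at most $\omega$, and the operator $v\,d/dv$ multiplies each by a constant of absolute value at most one. Consequently

$$(F,\ vF_v,\ v^2F_{vv})=c_Fv^{-j+\delta}\big((1,\,-j,\,j(j+1))+O(\lambda)\big).$$

It follows that

$$\begin{aligned}
Q_a&=2v^{-p}\big[2\eta(w-\eta)+O(\lambda)(w^2+\eta^2)\big],\\
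Q_\gamma&=\tfrac p{64}v^{-1-p}\big[2(w-\eta)(w-3\eta)+O(\lambda)(w^2+\eta^2)\big],\\
Q_\rho&=(2-p)v^{-p}\big[2(w-\eta)^2+O(\lambda)(w^2+\eta^2)\big].
\end{aligned}$$

Since $u\le64v$, the left-hand side of (3.7) is at most

$$Cv^{-p}\big((w-\eta)^2+|\eta||w-\eta|+\lambda\eta^2\big).$$

Finally, $2|\eta||w-\eta|\le\lambda^{-1/2}\big((w-\eta)^2+\lambda\eta^2\big)$ and $\lambda\ge\delta$. Lemma 3.2 now gives (3.7). □

### 3.2. The chain of stages.

Let $\epsilon\le\epsilon_0:=896^{-2}$ and $K=\lfloor m/2\rfloor$. Let $\pi$ be a sequence of $K$ distinct elements of $I$. Put

$$m_k=|I_k|\ge m/2,\qquad\tau_k(x)=\epsilon+\frac1{m_k}\sum_{i\in I_k}x_i,\qquad b_1(x)=x_0-1 .$$

For $k=1,\dots,K$, let $(b_{k+1},G_k,H_k)$ be the outputs of the stage with inputs $(x_{\pi(k)},\tau_k,b_k)$. Define $f=f_\pi$ by

$$\begin{aligned}
f_0(x)&=x_0+\sqrt m\,(\bar x_J-1),\\
f_j(x)&=1-(x_0-1)/\sqrt m,&&j\in J,\\
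f_i(x)&=1+\sum_{k:\,i\in I_k}\frac{H_k}{m_k}+\sum_{k:\,\pi(k)=i}G_k,&&i\in I.
\end{aligned} \tag{3.8}$$

The first two lines are affine. Their purpose is to make the signal $b_1$ zero at the starting point and of order at least $\sqrt m$ at every approximate solution. Since $\tau_k\ge\epsilon$, the map $f$ is $C^\infty$ on $R^n_+$.

LEMMA 3.4. *There is an absolute constant $C_1\ge1$ such that $f_\pi\in\mathcal M(n,C_1\delta^{-1/2})$ for every $\pi$.*

*Proof.* At $x=e$ all signals vanish, so $f(e)=e$. Differentiate along the line $x+th$, and let $D_k$ be the dissipation of stage $k$. The coupling between $x_0$ and $x_J$ is skew-symmetric, and $b_1'=h_0$. By (3.5),

$$h^T\nabla f(x)h=h_0^2+\sum_k\big(h_{\pi(k)}G_k'+\tau_k'H_k'\big)=\frac12\Big(h_0^2+(b_{K+1}')^2+\sum_kD_k\Big).$$

Next, sum Lemma 3.3 over the stages. The terms $|b_kb_k''|$ telescope, and $b_1''=0$. Hence

$$\|X\nabla^2f(x)[h,h]\|_1\le\sum_k\big(x_{\pi(k)}|G_k''|+\tau_k|H_k''|\big)\le C\delta^{-1/2}\sum_kD_k .$$

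The two displays give (2.1). □

The SLC constant is thus independent of the length of the chain. We next show that, at an approximate solution, the signal travels far along it.

LEMMA 3.5. *There is an absolute constant $c_1>0$ such that the following holds for large $m$. Every $\epsilon$-solution $x$ of $f_\pi$ satisfies $x_{\pi(k)}\ge2\tau_k(x)$ for all*

$$k\le N:=\min\big\{K,\ \lfloor c_1m^{p/(1+p)}\log(1/\epsilon)\rfloor\big\}.$$

*Proof.* We first show that $b_1>\sqrt m/4$. Otherwise $f_j(x)\ge3/4$ for $j\in J$, so the vector $s$ in (1.3) has $s_j\ge1/2$. Since $n\le3m$, this gives $\bar x_J\le6\epsilon\le1/4$. Then $f_0(x)\ge-\epsilon$ implies $x_0\ge\frac34\sqrt m-\epsilon$, a contradiction.

Now fix $k$, and let

$$P_k=1+\sum_{l<k}H_l/m_l\le1 .$$

This is the common part of $f_i$, $i\in I_k$, that comes from the constant term and the earlier stages. Using $H_l\le0$ and (3.3), we obtain

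$$\begin{aligned}
\sum_{i\in I_k}x_if_i(x)&=P_km_k(\tau_k-\epsilon)+\sum_{l\ge k}\big(x_{\pi(l)}G_l+(\tau_l-\epsilon)H_l\big)\\
&\ge P_km_k\tau_k-\epsilon m_k-\tfrac12b_k^2 .
\end{aligned}$$

By Lemma 2.2 the left-hand side is at most $15\epsilon m$. Therefore

$$P_k\tau_k\le31\epsilon+b_k^2/m .$$

Put $u_k=x_{\pi(k)}/\tau_k$. We have $-\epsilon\le f_{\pi(k)}(x)\le P_k+G_k$, and Lemma 2.2 gives $\tau_k\le25$. Hence

$$b_k^2\,\gamma(u_k)\le(P_k+\epsilon)\tau_k\le56\epsilon+b_k^2/m . \tag{3.9}$$

Suppose that $b_k^2\ge56\epsilon m$. Then $\gamma(u_k)\le2/m$ by (3.9). Lemma 3.1 gives $(u_k+48)/64\ge cm^{1/(1+p)}$. For large $m$, uniformly in $\delta$, it follows that $u_k\ge2$ and

$$b_{k+1}^2=a(u_k)^2b_k^2\ge b_k^2\exp\big(-Cm^{-p/(1+p)}\big).$$

Since $b_1^2\ge m/16$, induction shows that $b_k^2\ge56\epsilon m$ as long as

$$C(k-1)m^{-p/(1+p)}\le\log\frac1{896\epsilon}.$$

The right-hand side is at least $\frac12\log(1/\epsilon)$, which proves the lemma. □

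### 3.3. The complexity of the scaled Lipschitz class.

We can now prove the main result.

THEOREM 3.6. *There are absolute constants $c,C,\nu_0,\epsilon_0,n_0>0$ with the following property. Let $n\ge n_0$, $\nu\ge\nu_0$, $0<\epsilon\le\epsilon_0$ and $q\ge1$. Suppose that a randomized algorithm makes at most $T$ rounds of at most $q$ box queries. Suppose also that, for every $C^\infty$ map in $\mathcal M(n,\nu)$, it returns an $\epsilon$-solution with probability at least $1/2$. Then*

$$T+1\ge\frac c{\log(2q)}\,\min\Big\{n,\ n^{1/2-C/\nu^2}\log\frac1\epsilon\Big\}.$$

*Proof.* Take $\nu_0=2C_1$ and $\delta=(C_1/\nu)^2$. By Lemma 3.4, every map (3.8) belongs to $\mathcal M(n,\nu)$. We apply Lemma 2.4 with

$$O_k(x)=\{i\in I_k:x_i\ge2\tau_k(x)\}.$$

Assumption 1 holds because at most half of a list of nonnegative numbers can exceed twice their mean. Assumption 3 is Lemma 3.5.

For assumption 2, let stage $k$ be closed at $x$, and let $y\in B(x)$. Then

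$$y_{\pi(k)}\le2x_{\pi(k)}<4\tau_k(x)\le8\tau_k(y).$$

By Lemma 3.1, $b_{k+1}$ vanishes in a neighborhood of $y$. All later stages then contribute zero to (3.8). So near $y$ the map is determined by $\pi(1),\dots,\pi(k)$.

Finally, $p/(1+p)\ge1/2-\delta/3$, so Lemma 2.4 gives the stated bound. □

COROLLARY 3.7. *Let $n$ be sufficiently large, $\nu\ge\sqrt{\log n}$ and $2^{-\sqrt n}\le\epsilon\le\epsilon_0$. The deterministic and randomized box oracle complexities of finding an $\epsilon$-solution on $\mathcal M(n,\nu)$ are both $\Theta(\sqrt n\log(1/\epsilon))$. For $\nu=\sqrt{\log n}$, the number of evaluations of $(f,\nabla f)$ made by the short-step IPM is optimal within a factor $O(\sqrt{\log n})$.*

*Proof.* In this range $n^{C/\nu^2}\le\exp(C)$ and $\sqrt n\log(1/\epsilon)\le n$. Combine Theorem 3.6 for $q=1$ with Proposition 2.3. □

**Remark.** The homogeneous map $(\tau f(x/\tau),-x^Tf(x/\tau))$ and its derivatives can be computed from one query at $x/\tau$. Theorem 3.6 therefore applies to the algorithms of [3] and [10], with any choice of search directions, correctors and step sizes. It also applies if the nonlinear step equation [10, (3.19)] is solved exactly at unit cost, provided that the solution is sought in the current box.

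## 4. A lower bound for convex programming.

The Jacobian of (3.8) is not symmetric. We now consider the problem

$$\min\{g(x):x\ge0\},\qquad f=\nabla g\in\mathcal M(n,\nu). \tag{4.1}$$

By convexity, $g(e)$ exceeds the optimal value by at most $n$. The construction below smooths a Nemirovski-type chain [13] by multiplicative noise.

### 4.1. The objective function.

Let

$$L=\lceil10\log_2n\rceil,\qquad p=1-1/L,\qquad K=\lfloor c_0\sqrt m\rfloor,$$

where $c_0\le1$ is a small absolute constant. Let $\pi$ be a sequence of $K$ distinct elements of $I$, and set $\pi(0)=0$. Put

$$\tau=1+\bar x_I,\qquad z_k=1+x_{\pi(k)},\qquad y_k=z_k^p/8\qquad(0\le k\le K).$$

Let $\xi_0,\dots,\xi_K$ be independent random variables in $[0,1]$ with $\Pr(\xi_k>r)=(1-r^L)^L$. Define the concave function

$$W(x)=E\min\Big\{(K+1)\tau,\ \min_{0\le k\le K}(k\tau+\xi_ky_k)\Big\}. \tag{4.2}$$

If $z_k<8\tau$, then $y_k<\tau$. In that case the terms with index greater than $k$ can be deleted from (4.2), as can the term $(K+1)\tau$, and $W\le(k+1)\tau$.

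Writing the expectation as the integral of a tail probability gives

$$W=\tau\int_0^{K+1}P\,dt,\qquad P=\prod_{k=0}^K(1-\chi_k)_+^L,\qquad\chi_k=\Big(\frac{(t-k)_+\,\tau}{y_k}\Big)^L, \tag{4.3}$$

where $(\cdot)_+$ denotes the positive part. So $W$ is three times continuously differentiable, and we may differentiate under the integral.

Near $e$ we have $W=y_0E\xi_0$, which depends only on $x_0$. Since $E\xi_0\ge\frac12(1-2^{-L})^L\ge\frac14$, the derivative $\kappa=\partial W(e)/\partial x_0$ lies in $[1/64,1/8]$. Let

$$A=(1-1/n)(\sqrt m-1)/\kappa\in[\sqrt m,\,64\sqrt m],$$

and define

$$g(x)=\frac{\|x\|^2}{2n}+\frac{1-1/n}2\Big[(x_0-1+\sqrt m\,\bar x_J)^2+m\bar x_I^2\Big]-A\,W(x). \tag{4.4}$$

Then $g$ is strongly convex, and direct differentiation gives $\nabla g(e)=e$.

LEMMA 4.1. *We have $\nabla g\in\mathcal M(n,CL^5)$.*

*Proof.* Subscripts $h$ and $\ell$ denote directional derivatives. We must show that $|g_{hh\ell}|\le CL^5g_{hh}$ whenever $|\ell_i|\le x_i$ for all $i$. Put $\theta=\tau_h/\tau$ and $\hat h_k=h_{\pi(k)}/z_k$.

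Where $P=0$, its derivatives up to order three vanish. All integrals below are therefore taken over the set where $P>0$. On that set define

$$r_k=\frac{L\chi_k}{1-\chi_k},\qquad R=\sum_kr_k .$$

Then $P=\prod_k(1+r_k/L)^{-L}\le(1+R/L)^{-L}$. Consequently

$$(1+R)^3P\le C\ \text{ always},\qquad(1+R)^3P\le L^32^{3-L}\le n^{-3}\ \text{ if }R>L. \tag{4.5}$$

We first bound the second derivative from below. The function $W$ is concave in $(\tau,y_0,\dots,y_K)$. Moreover, $(y_k)_{hh}=-p(1-p)y_k\hat h_k^2$, and (4.3) gives $y_k\,\partial W/\partial y_k=L\tau\int Pr_k\,dt$. Since $L(1-p)=1$, the chain rule yields

$$-W_{hh}\ge\frac\tau2\int P\sum_kr_k\hat h_k^2\,dt . \tag{4.6}$$

Next we bound the third derivative. Fix $t$ and write $\tau P=\exp\Lambda$, where

$$\Lambda=\log\tau+\sum_k\varphi_k(\alpha_k),\qquad\alpha_k=p\log z_k-\log\tau,\qquad\varphi_k(\alpha)=L\log\big(1-(8(t-k)_+)^L\exp(-L\alpha)\big).$$

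At $\alpha_k$ we have

$$\varphi_k'=Lr_k,\qquad\varphi_k''=-L^2r_k(1+r_k/L),\qquad\varphi_k'''=L^3r_k(1+r_k/L)(1+2r_k/L).$$

Let $d_k=|\hat h_k|+|\theta|$. The derivatives of $\alpha_k$ in the directions $\ell$, $h$, $h\ell$, $hh$ and $hh\ell$ are bounded in absolute value by $2$, $d_k$, $d_k$, $d_k^2$ and $2d_k^2$, respectively. Put $M=\theta^2+\sum_kr_kd_k^2$. The chain rule and the Cauchy–Schwarz inequality give

$$|\Lambda_\ell|\le CL(1+R),\qquad|\Lambda_h|\le CL(1+R)^{1/2}M^{1/2},\qquad|\Lambda_{hh}|\le CL^2(1+R)M,$$

$$|\Lambda_{h\ell}|\le CL^2(1+R)^{3/2}M^{1/2},\qquad|\Lambda_{hh\ell}|\le CL^3(1+R)^2M .$$

Now $(\tau P)_{hh\ell}=\tau P(\Lambda_{hh\ell}+\Lambda_{hh}\Lambda_\ell+2\Lambda_{h\ell}\Lambda_h+\Lambda_h^2\Lambda_\ell)$. Hence

$$|W_{hh\ell}|\le CL^3\tau\int P\Big[(1+R)^3\theta^2+(1+R)^2\sum_kr_k\hat h_k^2\Big]dt .$$

We split the right-hand side into three parts.

- By (4.5) and $\tau\ge1$, the term containing $\theta^2$ contributes at most $CL^3K\tau_h^2$.
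- By (4.6), the other term contributes at most $CL^5|W_{hh}|$ on the set where $R\le L$.
- On the set where $R>L$, we use (4.5). The product $Pr_k$ is nonzero only for $t$ in an interval of length $y_k/\tau$. So the contribution is at most $CL^3n^{-3}\sum_ky_k\hat h_k^2\le CL^3n^{-3}\|h\|^2$.

On the other hand, (4.4) gives $|g_{hh\ell}|=A|W_{hh\ell}|$ and

$$g_{hh}\ge\|h\|^2/n+\tfrac m2\tau_h^2+A|W_{hh}| .$$

Since $AK\le64m$ and $A\le64\sqrt m$, the lemma follows. □

### 4.2. The lower bound.

Let $O_k(x)=\{i\in I_k:1+x_i\ge2\tau(x)\}$. Define a comparison point $\tilde x$ by $\tilde x_{\pi(k)}=32K$ for $0\le k\le K$, with all other coordinates zero.

LEMMA 4.2. *Let $c_0$ be sufficiently small and $n$ sufficiently large. If some stage $k$ with $1\le k\le K/8$ is closed at $x$, then $g(x)\ge g(\tilde x)+cn$.*

*Proof.* At $x$ we have $W\le(k+1)\tau\le K\tau/4$. Hence

$$g(x)\ge\frac m4\bar x_I^2-\frac{AK}4(1+\bar x_I)\ge-\frac{AK}4-\frac{A^2K^2}{16m}\ge-\frac{AK}4-256K^2 .$$

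At $\tilde x$ we have $z_k\le2^L$, so $y_k\ge z_k/16\ge2K$. All $\xi_k$ exceed $1/2$ with probability at least $1-(K+1)L2^{-L}\ge1/2$. Thus $W(\tilde x)\ge K/2$. Since $K^2\le m$, the quadratic terms in (4.4) are at most $CK^2$ at $\tilde x$, with $C$ independent of $c_0$. Therefore

$$g(x)-g(\tilde x)\ge\frac{AK}4-CK^2\ge\frac{K\sqrt m}8$$

if $c_0$ is small enough. □

THEOREM 4.3. *There are absolute constants $c,C,\epsilon_0,n_0>0$ with the following property. Let $n\ge n_0$ and $\nu\ge C\log^5n$. Suppose that a randomized algorithm makes at most $T$ rounds of at most $q$ box queries, where a query also returns the values of $g$ on the box. Suppose also that, for every problem (4.1), with probability at least $1/2$ it returns either an $\epsilon_0$-solution or a point $x\ge0$ with $g(x)\le\min g+\epsilon_0n$. Then*

$$T+1\ge\frac{c\sqrt n}{\log(2q)} .$$

*Proof.* By Lemma 4.1, the functions (4.4) are admissible. We apply Lemma 2.4 with $N=\lfloor K/8\rfloor$.

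Assumption 1 holds because $|O_k(x)|\le m/2$ and $|I_k|\ge3m/4$. If stage $k$ is closed at $x$, then $z_k<8\tau$ throughout $B(x)$. Near this box, (4.2) then involves only $\pi(0),\dots,\pi(k)$. This gives assumption 2.

For an $\epsilon_0$-solution $x$, convexity and Lemma 2.2 give

$$g(x)-g(\tilde x)\le f(x)^T(x-\tilde x)\le5\epsilon_0n+\epsilon_0\|\tilde x\|_1\le C\epsilon_0n .$$

The same bound holds if $g(x)\le\min g+\epsilon_0n$. For small $\epsilon_0$, Lemma 4.2 gives assumption 3 in both cases. □

By Proposition 2.3, this bound is tight for the box oracle when $q=1$.

## 5. Concluding remarks.

We have shown that the exponent $1/2$ in the interior point bound for scaled Lipschitz MCPs cannot be lowered by any method with oracle access to the map. Once $\nu\ge\sqrt{\log n}$, the full expression $\sqrt n\log(1/\epsilon)$ is necessary for $2^{-\sqrt n}\le\epsilon\le\epsilon_0$. An explanation of the small iteration counts observed in practice must therefore use more than monotonicity and SLC.

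The lower bounds count queries. They do not apply to linear programs or linear complementarity problems, or to algorithms that can inspect a formula for $f$.

Three questions remain. For fixed $\nu$, the exponent lies between $1/2-C/\nu^2$ and $1/2$, and we do not know its exact value. For evaluations of $(f,\nabla f)$, we do not know whether the factor $\nu$ in Proposition 2.3 is necessary. For gradient maps, our bound needs a polylogarithmic $\nu$ and does not include the factor $\log(1/\epsilon)$; it is open whether these two restrictions can be removed.
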